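\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{corol}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Imperfect Secrecy in Wiretap Channel II\\ at Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform message is encoded with a uniform private key and sent over $h$ parallel noiseless channels, from which it must be decoded without error. A wiretapper reads one of $d$ given sets of channels. Cheng, Yeung and Shum showed that, for a fixed system and block length tending to infinity, the achievable message, key and equivocation rates are described by a linear program. We prove a finite-length form of their theorem with a sharp error term. For all finite alphabets, and hence all block lengths, every point of the linear program with an integer number of messages is attained with no loss in the message or the key, and with a loss of at most $\sqrt{\nu/(32\pi)}+4\log\nu+9$ bits in each equivocation, where $\nu=\min\{h,d+1\}$. A converse that applies to nonlinear codes shows that, in the worst case over wiretap sets and points, the order $\sqrt\nu$ is optimal, and that the constant $1/\sqrt{32\pi}$ is optimal when $d/h\to\infty$. For equal alphabets and a wiretapper who reads any $w$ channels, we find the least leakage to within $O(\log h)$ bits for all message and key sizes. If perfect secrecy is required, the worst-case loss in the message and key sizes is $\Theta(\sqrt{h\log(2d/h)})$, for $h\le d\le 2^h$ and alphabet sizes that are powers of two.
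\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} amount of randomness needed to hide a message has been studied since Shannon \cite{shannon} showed that a perfectly secure cipher needs a key as large as the message. In the \emph{wiretap channel II} of Ozarow and Wyner \cite{OW}, the key is known to the sender alone. Secrecy is possible because the wiretapper reads only $w$ of the $h$ transmitted bits. Ozarow and Wyner found the tradeoff between message rate and equivocation as $h\to\infty$. By a random partition of all $2^h$ words, they also showed that $h-w$ message bits can be sent with a leakage of about one bit. This encoder uses as much key as the channels can hold.

Cai and Yeung \cite{CaiYeung} carried the model over to networks, and Cheng and Yeung \cite{ChengYeung} bounded the message and key sizes for arbitrary wiretap sets under perfect secrecy. \emph{Imperfect secrecy} with arbitrary wiretap sets was treated by Cheng, Yeung and Shum \cite{CYS}, whose paper is our starting point. For $h$ parallel channels and $d$ wiretap sets, they characterized the region of message rate, key rate and $d$ equivocation rates by a linear program. Their codes are linear over a field with more than $d$ elements, and the block length grows while the system stays fixed. Cheng and Tan \cite{ChengTan} later showed that the corresponding routing scheme need not be optimal when a relay is inserted.

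The cost of a \emph{limited key} on a memoryless wiretap channel was determined, to first order and for one wiretapper, by Bloch and Kliewer \cite{BK} and by Watanabe and Oohama \cite{WO}. With no limit on the key, Goldfeld, Cuff and Permuter \cite{GCP} obtained the semantic-security capacity of the wiretap channel II with a noisy main channel. Work on \emph{finite length} includes the bounds of Yang, Schaefer and Poor \cite{YSP}, the second-order equivocation formulas of Hayashi and Tan \cite{HT}, and the one-shot achievability results of Liu and Li \cite{LiuLi} for compound wiretap channels. To our knowledge, the distance between the region of \cite{CYS} and the performance of the best code of a given length has not been determined.

In this work we determine its worst-case value. The loss in equivocation is at most about $\sqrt{\min\{h,d+1\}/(32\pi)}$ bits over the whole block, for any alphabets and any block length. This implies the achievability theorem of \cite{CYS}. It also covers the regime of \cite{OW}, where each channel is used once and the number of wiretap sets is exponential in $h$; there, binary linear codes can lose a number of bits proportional to $h$. We then show that the square-root term is unavoidable in the worst case for every code, and that its constant is exact when $d/h\to\infty$. Thus the bounded loss found in \cite{OW} does not survive a limit on the key. The reason is that the linear program may assign half a bit to a channel, while no random variable has self-information concentrated near half a bit.

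Section~\ref{sec:model} gives the model and the results that we quote, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:threshold} treats wiretap sets of a fixed size and develops most of the tools. The main theorem is proved in Section~\ref{sec:general}. Section~\ref{sec:perfect} deals with perfect secrecy and with linear codes.

\section{Problem Formulation and Related Results}\label{sec:model}

\subsection{Problem Formulation}

We write $\log$ for the logarithm to base $2$. All information quantities are in bits and are not normalized by a block length. The system is as follows.

\begin{itemize}
\item The sender and the receiver are joined by noiseless channels indexed by $\cE=\{1,\dots,h\}$. Channel $i$ carries one symbol $Y_i\in\{1,\dots,N_i\}$, where $N_i\ge2$ is arbitrary. Using a $q$-ary channel $n$ times corresponds to $N_i=q^n$.
\item The message $M$ and the key $K$ are independent and uniform on finite sets $\cM$ and $\cK$. The key is the sender's only randomness, and it is not given to the receiver.
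\item The wiretapper knows the code and observes $Y_I=(Y_i:i\in I)$ for one set $I$ in a collection $\cA=\{I_1,\dots,I_d\}$ of subsets of $\cE$. The equivocation is $H(M|Y_I)$ and the leakage is $I(M;Y_I)$.
\end{itemize}

\begin{defi}
Let $2^m$ be a positive integer and let $k\ge0$. An $(m,k)$ code consists of sets $\cM,\cK$ with $|\cM|=2^m$ and $|\cK|\le2^k$, an encoder $f:\cM\times\cK\to\prod_i\{1,\dots,N_i\}$, and a decoder $g:\prod_i\{1,\dots,N_i\}\to\cM$ such that $g(f(a,\kappa))=a$ for all $(a,\kappa)$. The transmitted word is $Y=f(M,K)$.
\end{defi}

Write $\bar I=\cE\setminus I$, and $x(I)=\sum_{i\in I}x_i$ for a vector $x$.

\begin{defi}
The region $\cR$ consists of the tuples $(m,k,R_1,\dots,R_d)$ for which some $r\in\mathbb{R}^h$ satisfies
\begin{align}
0\le r_i&\le\log N_i, &&1\le i\le h;\label{lp1}\\
m\le r(\cE)&\le m+k;\label{lp2}\\
0\le R_j&\le\min\{m,r(\bar I_j)\}, &&1\le j\le d.\label{lp3}
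\end{align}
\end{defi}

\begin{defi}
The gap of a tuple in $\cR$ for which $2^m$ is an integer is
\[
\min_{(m,k)\text{ codes}}\ \max_j\ \bigl(R_j-H(M|Y_{I_j})\bigr).
\]
The supremum of the gap over all such tuples and all collections of at most $d$ wiretap sets is denoted by $\Delta(h,d)$.
\end{defi}

The zero tuple shows that $\Delta(h,d)\ge0$. The quantity may depend on $N_1,\dots,N_h$, but our bounds do not.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are also absolute. We write $z^+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. With $G$ a standard normal variable, let
\[
u(z,\tau)=\E\,(z+\sqrt\tau\,G)^+,\qquad\tau\ge0 .
\]
Thus $u(0,\tau)=\sqrt{\tau/(2\pi)}$ and $u(z,\tau)\ge z^+$. The function $s\mapsto u(z,s^2)$ is nondecreasing and $1$-Lipschitz on $s\ge0$. For $t\ge0$, let
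\[
\underline t=\log\lfloor2^t\rfloor,\qquad
\overline t=\log\lceil2^t\rceil,\qquad
v(t)=(t-\underline t)(\overline t-t).
\]
Since $\overline t-\underline t\le1$, we have $0\le v(t)\le1/4$.

\subsection{Related Results}

\subsubsection{The asymptotic rate region}
In our notation, the main theorem of \cite{CYS} reads as follows.

\begin{Theorem}[\cite{CYS}]\label{thm:CYS}
Fix $h$, $\cA$, and alphabet sizes $N_i$ that are powers of $q$. When every channel is used $n$ times and $n\to\infty$, the set of achievable tuples of message size, key size and equivocations, each divided by $n$, is $\cR$.
\end{Theorem}

The converse takes $r_i=H(Y_i|Y_1,\dots,Y_{i-1})$. It shows, for any alphabets, that the tuple of every single code lies in $\cR$. The code construction takes $q$ to be a prime power larger than $d$.

\subsubsection{Sampling and rounding}
We use three further results. The last two are needed only in Section~\ref{sec:perfect}.

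\begin{Theorem}[{\cite[Theorem 6.1]{Goldstein}}]\label{thm:clt}
Let $h\ge2$, and let $x_1,\dots,x_h$ lie in an interval of length $B$ and have average $\rho$. Let $J$ be a uniform $w$-subset of $\{1,\dots,h\}$, so that $x(J)$ has variance
\[
s^2=\frac{w(h-w)}{h(h-1)}\sum_i(x_i-\rho)^2 .
\]
Then $|\E\phi(x(J))-\E\phi(w\rho+sG)|\le80B$ for every $1$-Lipschitz function $\phi$.
\end{Theorem}

The result in \cite{Goldstein} concerns $\sum_ia_{i,\pi(i)}$ for a uniform permutation $\pi$. When all row and column sums of $(a_{ij})$ vanish, it bounds the Wasserstein distance to the normal law of the same variance by $80\sum|a_{ij}|^3/\sum a_{ij}^2$. The statement above is the case $a_{ij}=(x_i-\rho)(\mathbf 1\{j\le w\}-w/h)$.

\begin{Theorem}[\cite{HW,BEHW}]\label{thm:net}
For a distribution with finite support in $\mathbb{R}^h$ and $0<\epsilon\le1/2$, some set of at most $C(h/\epsilon)\log(1/\epsilon)$ points of the support meets every closed half-space of probability at least $\epsilon$.
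\end{Theorem}

\begin{Theorem}[\cite{Spencer,LSV}]\label{thm:spencer}
Let $d\ge h$. Given $r\in\mathbb{R}^h$ and at most $d+1$ subsets of $\{1,\dots,h\}$, there is a vector $x$ with $x_i\in\{\lfloor r_i\rfloor,\lceil r_i\rceil\}$ such that $|x(J)-r(J)|\le C\sqrt{h\log(2d/h)}$ for each given subset $J$.
\end{Theorem}

\section{The Rate Region at Finite Length}\label{sec:main}

The following theorem is our main result.

\begin{Theorem}\label{thm:main}
Let $h,d\ge1$, let $N_1,\dots,N_h\ge2$ be arbitrary, and put $\nu=\min\{h,d+1\}$. Then
\begin{equation}\label{main1}
c\sqrt\nu-C\ \le\ \Delta(h,d)\ \le\ \sqrt{\frac{\nu}{32\pi}}+4\log\nu+9 .
\end{equation}
The upper bound is met by codes in which the receiver also recovers the key. If $d\ge100h$, then
\begin{equation}\label{main2}
\Delta(h,d)\ \ge\ \Bigl(1-10\sqrt{h/d}\Bigr)\sqrt{\frac{h}{32\pi}}-C .
\end{equation}
In particular, $\Delta(h,d)=\sqrt{h/(32\pi)}+O(\log h)$ for $h\ge2$ and $d\ge h^2$.
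\end{Theorem}

When each channel is used $n$ times, $\cR$ is scaled by $n$ and the bound \eqref{main1} does not change. Dividing by $n$ gives the achievability part of Theorem~\ref{thm:CYS} for every $q\ge2$; rounding the number of messages down to an integer changes the tuple by at most one bit in each coordinate.

The lower bounds concern the worst tuple, and the tuples that we use put half a bit on each active channel. For a tuple that puts at least $\log h$ bits on each active channel, the gap is at most $9$ bits (Corollary~\ref{cor:long}). We begin with the wiretap sets of Ozarow and Wyner, for which every choice of message and key size can be analyzed.

\section{Wiretap Sets of a Fixed Size}\label{sec:threshold}

\begin{Theorem}\label{thm:threshold}
Let $h\ge2$, $N_1=\dots=N_h=N$ and $0\le w\le h$. Let $2^m\le N^h$ be a positive integer and let $k\ge0$. Put
\[
\rho=\min\Bigl\{\frac{m+k}{h},\log N\Bigr\},\qquad
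\Lambda=u\Bigl(m-(h-w)\rho,\ \frac{w(h-w)}{h-1}\,v(\rho)\Bigr).
\]
Then
\[
\Lambda-C\ \le\ \min_{(m,k)\text{ codes}}\ \max_{|I|=w}I(M;Y_I)\ \le\ \Lambda+3\log h+C .
\]
\end{Theorem}

The linear program gives the leakage $(m-(h-w)\rho)^+$, which is $\Lambda$ with the variance set to zero. The factor $v(\rho)$ plays the role of a dispersion. It vanishes exactly when $2^\rho$ is an integer, as it does when the key is unlimited.

For example, let $4\mid h$, $N=2$, $m=k=h/4$ and $w=h/2$. The linear program gives zero leakage, and the best code leaks $\sqrt{h/(32\pi)}+O(\log h)$ bits. Every binary linear code leaks all $h/4$ bits, because its codewords are determined by some $h/2$ positions.

The lemmas of this section hold for arbitrary $N_1,\dots,N_h$.

\subsection{Converse}

Fix an $(m,k)$ code. In the manner of information-spectrum converses, we replace the conditional entropies used in \cite{CYS} by the random variables
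\[
\ell_i=-\log P(Y_i|Y_1,\dots,Y_{i-1}),\qquad1\le i\le h .
\]
Every codeword has probability at least $2^{-m-k}$. Hence, with probability one,
\begin{equation}\label{ellsum}
\ell_i\ge0,\qquad \ell(\cE)=-\log P(Y)\le m+k .
\end{equation}

\begin{lemma}\label{lem:spectrum}
For every $I\subseteq\cE$,
\begin{equation}\label{spectrum}
I(M;Y_I)\ge\E\bigl(m-\ell(\bar I)\bigr)^+-1 .
\end{equation}
If $I(M;Y_I)=0$, then also $\E\,2^{m-\ell(\bar I)}\le1$.
\end{lemma}

\begin{proof}
Choose the conditional distributions after histories of probability zero arbitrarily. For fixed $y_I$, the product $\prod_{i\in\bar I}P(y_i|y_1,\dots,y_{i-1})$ is a distribution in $y_{\bar I}$, as is seen by summing over the coordinates in decreasing order. Let $Q(\cdot|y_I)$ be the image of this distribution under $y_{\bar I}\mapsto g(y)$. Since $g(Y)=M$,
\[
Q(M|Y_I)\ge2^{-\ell(\bar I)} .
\]
Gibbs' inequality for the conditional distribution $\frac12(Q+2^{-m})$ gives
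\[
H(M|Y_I)\le\E\Bigl[-\log\frac{2^{-\ell(\bar I)}+2^{-m}}2\Bigr]\le\E\min\{m,\ell(\bar I)\}+1,
\]
which is \eqref{spectrum}. If $M$ is independent of $Y_I$, then $\E\,Q(M|Y_I)=2^{-m}$, and the second claim follows.
\end{proof}

The next lemma says that self-information cannot concentrate strictly between the logarithms of two consecutive integers. Uniform distributions on $b$ and $b+1$ points give equality. They have a similar extremal role in the information diagrams of Harremo\"es and Tops\o e \cite{HarTop}.

\begin{lemma}\label{lem:flat}
For an integer $b\ge1$, let $\psi(t)=(t-\log b)(t-\log(b+1))$ and $\psi_0=\min\{\psi,4\}$. Let $\gamma=(\ln2)^2/8$. Every random variable $Z$ with distribution $P$ on a finite set satisfies
\[
\E\exp\bigl(-\gamma\,\psi_0(-\log P(Z))\bigr)\le1 .
\]
\end{lemma}

\begin{proof}
Put $\delta=\ln(1+1/b)\le\ln2$. For an atom of probability $p$, let
\[
\omega=\ln(bp)\,\ln((b+1)p)=(\ln2)^2\,\psi(-\log p).
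\]
Call the atom heavy if $p\ge1/(2b+2)$, and light otherwise. We construct a function $\chi$ of the atom such that
\begin{equation}\label{chi}
\E\chi\ge0,\qquad-3\le\chi\le1,\qquad\omega\ge\eta:=\delta\chi+\chi^2/8 .
\end{equation}
Let $a$ be the number of heavy atoms.

Suppose that $a\le b$. Set $\chi=1-1/(bp)$ on heavy atoms and $\chi=1$ on light atoms. Then $\E\chi=1-a/b\ge0$. For a heavy atom, let $z=-\ln(bp)\le\ln4$. We have $-3\le\chi=1-e^z\le-z$ and $|\chi|\le2.2|z|$, so $\omega=z^2-\delta z\ge\eta$. For a light atom, $\omega\ge(\ln2)(\ln2+\delta)\ge\delta+1/8=\eta$.

Suppose that $a\ge b+1$. Set $\chi=1/((b+1)p)-1$ on heavy atoms and $\chi=0$ on light atoms. Then $\E\chi\ge a/(b+1)-1\ge0$. For a heavy atom, let $z=-\ln((b+1)p)\le\ln2$. We have $|\chi|\le1$, $\chi=e^z-1\le z+z^2$ and $|\chi|\le1.5|z|$, so
\[
\omega=z^2+\delta z\ge\delta\chi+(1-\delta)z^2\ge\delta\chi+0.3z^2\ge\eta .
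\]
For a light atom, $\omega\ge0=\eta$. This proves \eqref{chi}.

The range of $\chi$ gives $|\eta|\le|\chi|$ and $\eta\le9/8<4(\ln2)^2$. Hence $\gamma\psi_0(-\log p)\ge\eta/8$, and
\[
e^{-\eta/8}\le1-\frac\eta8+\frac{\eta^2}{64}\le1-\frac{\delta\chi}8 .
\]
Taking expectations completes the proof.
\end{proof}

For later use, we state the main estimate for the first $h'$ channels, where $2\le h'\le h$. Let $\tilde\ell\in\mathbb{R}^{h'}$ be obtained from $(\ell_1,\dots,\ell_{h'})$ by increasing the first coordinate until the coordinates sum to $m+k$. This is possible by \eqref{ellsum}.

\begin{lemma}\label{lem:gauss}
Let $\rho=(m+k)/h'$ and $0\le w\le h'$. For $x\in\mathbb{R}^{h'}$, let $F(x)$ be the average of $(m-x(J))^+$ over all $(h'-w)$-subsets $J$ of $\{1,\dots,h'\}$. Then
\[
\E F(\tilde\ell)\ge u\Bigl(m-(h'-w)\rho,\ \frac{w(h'-w)}{h'-1}\,v(\rho)\Bigr)-C .
\]
\end{lemma}

\begin{proof}
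Take $b=\lfloor2^\rho\rfloor$ in Lemma~\ref{lem:flat}, so that $\psi(\rho)=-v(\rho)$. Let $S=\sum_{i\le h'}\psi_0(\ell_i)$. Applying that lemma successively to the conditional distribution of each $Y_i$ gives $\E e^{-\gamma S}\le1$. Therefore $\Pr(S\le-t)\le e^{-\gamma t}$, and
\[
D:=5+(-S)^+\quad\text{satisfies}\quad\E D\le5+1/\gamma<22 .
\]
Since $-1/4\le\psi_0\le4$ and only one coordinate was changed, $\sum_i\psi_0(\tilde\ell_i)\ge-D$.

The coordinates of $\tilde\ell$ may be far apart, so we modify them before using Theorem~\ref{thm:clt}. Fix a realization. Let $x$ be a vector of least Euclidean norm in the nonempty closed set defined by
\[
\sum_ix_i=h'\rho,\qquad F(x)\le F(\tilde\ell),\qquad\sum_i\psi_0(x_i)\ge-D .
\]
We claim that $x_i-x_j\le10$ for all $i,j$. The function $\psi_0$ takes its maximum value $4$ everywhere outside an interval $U$ of length at most $5$. If $x_i-x_j>10$, there is a $t$ with $0<t<x_i-x_j$ such that neither $x_i-t$ nor $x_j+t$ lies in $U$. Replace $(x_i,x_j)$ by $(x_i-t,x_j+t)$. This preserves the sum, does not decrease $\sum\psi_0$, and strictly decreases the norm. The new vector is a convex combination of $x$ and a permutation of $x$. As $F$ is convex and symmetric, $F$ does not increase. This contradiction proves the claim.

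Expanding the quadratic $\psi$ about $\rho$ gives
\begin{equation}\label{quadratic}
\sum_i(x_i-\rho)^2=h'v(\rho)+\sum_i\psi(x_i),
\end{equation}
which is at least $h'v(\rho)-D$. Let $s^2=w(h'-w)v(\rho)/(h'-1)$. For uniform $J$, the standard deviation of $x(J)$ is then at least $s-\sqrt D$. By Theorem~\ref{thm:clt} with $B=10$,
\[
F(\tilde\ell)\ge F(x)\ge u\bigl(m-(h'-w)\rho,s^2\bigr)-\sqrt D-800 .
\]
The lemma follows from $\E\sqrt D<5$.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:threshold}. If $\rho=\log N$, then $\Lambda=(m-(h-w)\log N)^+$, and the bound follows from $H(M|Y_I)\le H(Y_{\bar I})$. Otherwise, average \eqref{spectrum} over all $w$-subsets $I$. With $h'=h$, the average leakage is at least $\E F(\ell)-1\ge\E F(\tilde\ell)-1$, and Lemma~\ref{lem:gauss} applies.

\subsection{Achievability}

Let $\cX$ be the set of vectors $x$ with $2^{x_i}\in\{1,\dots,N_i\}$ for all $i$. Each $x\in\cX$ describes a box $\prod_i\{1,\dots,2^{x_i}\}$ of words. We adapt the random partition of \cite{OW} by drawing different codewords from different boxes. The boxes may overlap, and the receiver need not be told which one was used.

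In the next two lemmas, $\cA$ is any collection of $d$ wiretap sets, $2^m$ is a positive integer, $0\le k_0\le k$, and $T=2^m\lfloor2^{k_0}\rfloor$.

\begin{lemma}\label{lem:code}
Let $x^1,\dots,x^T\in\cX$ take at most $L$ distinct values, and let $x^s(\cE)\ge m+k_0$ for all $s$. There is an $(m,k)$ code with an injective encoder such that, for all $I\in\cA$,
\[
I(M;Y_I)\le\frac1T\sum_{s=1}^T\bigl(x^s(I)-k_0\bigr)^++\log L+\frac{\log d}T+5 .
\]
\end{lemma}

\begin{proof}
Take $|\cK|=\lfloor2^{k_0}\rfloor$ and put $k'=\log|\cK|\ge k_0-1$. List the message and key pairs as $(a_s,\kappa_s)$, $1\le s\le T$. Let $B_s$ be the box of $x^s$, so that $|B_s|\ge T$. For $s=1,\dots,T$ in turn, draw $y^s=f(a_s,\kappa_s)$ uniformly from $B_s\setminus\{y^1,\dots,y^{s-1}\}$. The encoder is injective. Given the earlier draws, each value of $y^s_I$ has probability at most
\[
\frac{|B_s|\,2^{-x^s(I)}}{|B_s|-s+1}\le\beta_s2^{-x^s(I)},\qquad\text{where }\beta_s=\frac T{T-s+1}.
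\]
Let $n_{s,I}$ be the number of $s'\le s$ with $a_{s'}=a_s$ and $y^{s'}_I=y^s_I$. Fewer than $2^{k'}$ earlier pairs have the message $a_s$, so
\[
\E[n_{s,I}\mid y^1,\dots,y^{s-1}]\le\beta_s\bigl(1+2^{k'-x^s(I)}\bigr).
\]
By successive conditioning,
\[
\E\sum_{I\in\cA}\ \prod_{s=1}^T\frac{n_{s,I}}{1+2^{k'-x^s(I)}}\le d\,\frac{T^T}{T!}\le d\,e^T .
\]
Fix an encoder for which the sum is at most $de^T$.

For $I\in\cA$, group the $T$ pairs according to the value of $(a_s,y^s_I)$, and let $t_1,t_2,\dots$ be the group sizes. Then $\prod_sn_{s,I}=\prod_jt_j!\ge e^{-T}\prod_jt_j^{t_j}$. Consequently,
\[
H(K|M,Y_I)=\frac1T\sum_jt_j\log t_j\le\frac1T\sum_s\log\bigl(1+2^{k'-x^s(I)}\bigr)+2\log e+\frac{\log d}T .
\]
Conditioning on the box gives $H(Y_I)\le\log L+\frac1T\sum_sx^s(I)$. Hence
\begin{align*}
I(M;Y_I)&=H(Y_I)-k'+H(K|M,Y_I)\\
&\le\frac1T\sum_s\log\bigl(1+2^{x^s(I)-k'}\bigr)+\log L+2\log e+\frac{\log d}T .
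\end{align*}
Each summand is at most $(x^s(I)-k_0)^++2$, and $2\log e<3$.
\end{proof}

A small number of boxes is enough, even for exponentially many wiretap sets.

\begin{lemma}\label{lem:sample}
Let $\nu\ge\log d$ be a positive integer. Let $X$ be a random vector in $\cX$ with $X(\cE)\ge m+k_0$ always. Suppose that, for each $I\in\cA$, the values of $X(I)$ lie in an interval of length $\nu$. There is an $(m,k)$ code with an injective encoder such that, for all $I\in\cA$,
\[
I(M;Y_I)\le\E\bigl(X(I)-k_0\bigr)^++3\log\nu+7 .
\]
\end{lemma}

\begin{proof}
Let $L=\nu^3$. If $T<L$, take any injective encoder into one of the boxes. Its leakage is at most $m<3\log\nu$.

If $T\ge L$, split $\{1,\dots,T\}$ into $L$ groups of size at most $2T/L$. Draw an independent copy of $X$ for each group, and use it as $x^s$ for all $s$ in the group. The squares of the relative group sizes sum to at most $2/L$. By Hoeffding's inequality, for each $I\in\cA$,
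\[
\Pr\Bigl(\frac1T\sum_s(x^s(I)-k_0)^+>\E(X(I)-k_0)^++1\Bigr)\le e^{-L/\nu^2}=e^{-\nu}<\frac1d .
\]
Some realization avoids all $d$ events. Apply Lemma~\ref{lem:code} to it, noting that $(\log d)/T\le1$.
\end{proof}

To prove the upper bound in Theorem~\ref{thm:threshold}, put $k_0=h\rho-m\in[0,k]$. Choose $x\in[\underline\rho,\overline\rho]^h$ with sum $h\rho$ and with at most one coordinate strictly between the endpoints. Since $\psi\le0$ on this interval, the identity \eqref{quadratic} gives $\sum_i(x_i-\rho)^2\le hv(\rho)$. Raise the exceptional coordinate, if there is one, to $\overline\rho$. Let $X$ be a uniform permutation of the resulting vector. Then $X\in\cX$ and $X(\cE)\ge m+k_0$. For $|I|=w$, Theorem~\ref{thm:clt} with $B=1$ gives
\[
\E(X(I)-k_0)^+\le u\Bigl(w\rho-k_0,\frac{w(h-w)}{h-1}v(\rho)\Bigr)+81=\Lambda+81 .
\]
Lemma~\ref{lem:sample} with $\nu=h$ completes the proof of Theorem~\ref{thm:threshold}.

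\section{Arbitrary Wiretap Sets}\label{sec:general}

This section contains the proof of Theorem~\ref{thm:main}.

\subsection{Converse}\label{sec:genconv}

Let $h'\le h$ be a positive multiple of $4$. A \emph{half-set} is a subset of $\{1,\dots,h'\}$ of size $h'/2$. Given half-sets $J_1,J_2,\dots$, consider the wiretap sets and the tuple
\begin{equation}\label{instance}
I_j=\cE\setminus J_j,\qquad m=k=R_j=h'/4 .
\end{equation}
The tuple is in $\cR$: take $r_i=1/2$ for $i\le h'$ and $r_i=0$ for $i>h'$.

Represent a half-set $J$ by the vector $\sigma\in\{-1,1\}^{h'}$ that equals $-1$ on $J$. Then
\begin{equation}\label{signs}
x(J)=\frac12\sum_{i\le h'}x_i-\frac12\langle\sigma,x\rangle .
\end{equation}
A uniform half-set is obtained by drawing a uniform perfect matching of $\{1,\dots,h'\}$ and then one element of each pair. Given the matching, $\langle\sigma,x\rangle$ is the sum of the terms $\pm(x_a-x_b)$ over the pairs $\{a,b\}$, with independent uniform signs. Any sum $Z$ of real numbers with independent uniform signs satisfies $\E Z^4\le3(\E Z^2)^2$. The inequalities of H\"older and of Paley and Zygmund therefore give
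\begin{equation}\label{rademacher}
\E|Z|\ge\sqrt{\E Z^2/3},\qquad\Pr\Bigl(Z\ge\tfrac12\sqrt{\E Z^2}\Bigr)\ge\frac3{32}.
\end{equation}

Lemma~\ref{lem:gauss} averages over all half-sets. We reduce their number by the usual sampling argument for embeddings into $\ell_1$. Let $F(x)$ be the average of $(h'/4-x(J))^+$ over all half-sets $J$.

\begin{lemma}\label{lem:sparse}
For $d\ge100h'$, there are half-sets $J_1,\dots,J_d$, not necessarily distinct, such that every $x\in\mathbb{R}^{h'}$ with sum $h'/2$ satisfies
\[
\frac1d\sum_{j=1}^d\bigl(h'/4-x(J_j)\bigr)^+\ge\Bigl(1-10\sqrt{h'/d}\Bigr)F(x).
\]
\end{lemma}

\begin{proof}
Put $\xi_i=x_i-1/2$. Then $\xi$ has sum zero, and $h'/4-x(J)=\frac12\langle\sigma,\xi\rangle$. For a uniform matching, let $Q=\sum_{\{a,b\}}(\xi_a-\xi_b)^2$. We have $Q\le2\|\xi\|^2$ and $\E Q=\frac{h'}{h'-1}\|\xi\|^2$, so $\E\sqrt Q\ge\|\xi\|/\sqrt2$. By symmetry and \eqref{rademacher},
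\begin{equation}\label{khintchine}
\E\langle\sigma,\xi\rangle^+\ge\frac{\|\xi\|}{2\sqrt6}\ge\frac{\|\xi\|}5 .
\end{equation}
Let $\sigma^1,\dots,\sigma^d$ be independent copies of $\sigma$, and let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs. Symmetrization and the contraction principle for the $1$-Lipschitz map $z\mapsto z^+$ (see \cite[Chapters 4 and 6]{LT}) give
\[
\E\sup_{\|\xi\|\le1}\Bigl(\E\langle\sigma,\xi\rangle^+-\frac1d\sum_j\langle\sigma^j,\xi\rangle^+\Bigr)
\le\frac2d\,\E\Bigl\|\sum_j\varepsilon_j\sigma^j\Bigr\|\le2\sqrt{h'/d}.
\]
Fix a realization for which the supremum is at most $2\sqrt{h'/d}$. Homogeneity and \eqref{khintchine} give the lemma.
\end{proof}

Use these half-sets in \eqref{instance}. Apply Lemmas~\ref{lem:spectrum} and~\ref{lem:sparse}, and then Lemma~\ref{lem:gauss} with $\rho=1/2$, $v(\rho)=1/4$ and $w=h'/2$. Every $(m,k)$ code satisfies
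\begin{align*}
\max_j\bigl(R_j-H(M|Y_{I_j})\bigr)&=\max_jI(M;Y_{I_j})\\
&\ge\E\,\frac1d\sum_j\bigl(h'/4-\tilde\ell(J_j)\bigr)^+-1\\
&\ge\Bigl(1-10\sqrt{h'/d}\Bigr)\E F(\tilde\ell)-1\\
&\ge\Bigl(1-10\sqrt{h'/d}\Bigr)\,u(0,h'/16)-C .
\end{align*}
Here $u(0,h'/16)=\sqrt{h'/(32\pi)}$. Taking $h'=4\lfloor h/4\rfloor$ proves \eqref{main2}. Taking $h'$ to be the largest multiple of $4$ not exceeding $\min\{h,d/400\}$ proves the lower bound in \eqref{main1}. If either choice gives $h'=0$, the corresponding bound follows from $\Delta(h,d)\ge0$.

\subsection{Achievability}

We must round a solution $r$ of the linear program to a random element of $\cX$ whose total is never below $r(\cE)$. The argument below is a static form of the Brownian rounding used in discrepancy theory by Bansal \cite{Bansal} and by Lovett and Meka \cite{LM}. We choose a potential that solves the heat equation, which yields the exact constant.

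\begin{lemma}\label{lem:round}
Let $r$ satisfy \eqref{lp1}, and let $\tau_0=1+\frac14\sum_iv(r_i)$. There is a random vector $X$ with $X_i\in\{\underline{r_i},\overline{r_i}\}$ and $X(\cE)\ge r(\cE)$ always, such that for every $I\subseteq\cE$,
\begin{equation}\label{round}
\E\bigl(X(I)-r(I)\bigr)^+\le\sqrt{\frac{\tau_0}{2\pi}}+\ln\tau_0+1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a distribution $(\lambda_I)$ on the subsets of $\cE$. By the minimax theorem, it suffices to find one vector $x$ with $x_i\in\{\underline{r_i},\overline{r_i}\}$ and $x(\cE)\ge r(\cE)$ for which $\sum_I\lambda_I(x(I)-r(I))^+$ is at most the right side of \eqref{round}.

On the polytope $\mathcal P=\{x:\underline{r_i}\le x_i\le\overline{r_i}\text{ for all }i,\ x(\cE)=r(\cE)\}$, define
\begin{gather*}
z_I(x)=x(I)-r(I),\qquad
\tau(x)=1+\frac14\sum_i(x_i-\underline{r_i})(\overline{r_i}-x_i),\\
\Psi(x)=\sum_I\lambda_I\,u(z_I(x),\tau(x))+\ln\tau(x).
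\end{gather*}
Let $x^*$ minimize $\Psi$ on $\mathcal P$. Let $S=\{i:\underline{r_i}<x^*_i<\overline{r_i}\}$ and $p=|S|$. We claim that $p\le1$.

Suppose that $p\ge2$. Let $W$ be the space of vectors supported on $S$ with sum zero; it has dimension $p-1$. A neighborhood of $x^*$ in $x^*+W$ lies in $\mathcal P$. Write $\nabla$ and $\nabla^2$ for the gradient and the Laplacian along $W$. At $x^*$,
\begin{gather*}
\|\nabla z_I\|^2=\frac{|S\cap I|\,|S\setminus I|}p\le\frac p4,\qquad
\|\nabla\tau\|^2\le\frac p{16},\\
\nabla^2\tau=-\frac{p-1}2,\qquad1\le\tau\le1+\frac p{16}\le p^2 .
\end{gather*}
Let $\varphi$ be the standard normal density and let $\zeta=z/\sqrt\tau$. The derivatives of $u$ are
\[
u_{zz}=2u_\tau=\frac{\varphi(\zeta)}{\sqrt\tau},\qquad
u_{z\tau}=\frac{\varphi'(\zeta)}{2\tau},\qquad
u_{\tau\tau}=\frac{\varphi''(\zeta)}{4\tau^{3/2}},
\]
and $|\varphi|,|\varphi'|,|\varphi''|\le0.4$. Hence
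\begin{align*}
\nabla^2u(z_I,\tau)&=u_{zz}\Bigl(\|\nabla z_I\|^2-\frac{p-1}4\Bigr)+2u_{z\tau}\langle\nabla z_I,\nabla\tau\rangle+u_{\tau\tau}\|\nabla\tau\|^2\\
&\le\frac1{10\sqrt\tau}+\frac p{20\tau}+\frac p{160\tau^{3/2}}\ \le\ \frac{0.16\,p}\tau .
\end{align*}
On the other hand, $\nabla^2\ln\tau\le-(p-1)/(2\tau)\le-p/(4\tau)$. Thus $\nabla^2\Psi(x^*)<0$, which is impossible at a local minimum. The claim follows.

Since $r\in\mathcal P$, $u(z,\tau)\ge z^+$ and $\tau\ge1$,
\[
\sum_I\lambda_I\,z_I(x^*)^+\le\Psi(x^*)\le\Psi(r)=\sqrt{\frac{\tau_0}{2\pi}}+\ln\tau_0 .
\]
If $S=\{i\}$, raise $x^*_i$ to $\overline{r_i}$. This increases the left side by at most $1$ and gives the required vector.
\end{proof}

Now take a tuple in $\cR$ for which $2^m$ is an integer, and a vector $r$ satisfying \eqref{lp1}--\eqref{lp3}. We first make the standard reduction to a basic solution. Replace $r$ by a vertex of the polytope
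\[
\{x:\ \underline{r_i}\le x_i\le\overline{r_i}\text{ for all }i,\quad x(\cE)=r(\cE),\quad x(I_j)=r(I_j)\text{ for all }j\}.
\]
The constraints \eqref{lp1}--\eqref{lp3} are preserved. There are at most $d+1$ equations, so $2^{r_i}$ is now an integer for all but at most $\nu$ indices $i$.

Let $X$ be given by Lemma~\ref{lem:round} for this $r$. Then $X\in\cX$, each $X(I)$ lies in an interval of length $\nu$, and $\tau_0\le1+\nu/16$. The right side of \eqref{round} is therefore at most $\sqrt{\nu/(32\pi)}+\log\nu+2$.

Put $k_0=r(\cE)-m\in[0,k]$. By \eqref{lp3},
\begin{equation}\label{firstorder}
(r(I_j)-k_0)^+=(m-r(\bar I_j))^+\le m-R_j .
\end{equation}
The number of wiretap sets is at most $\min\{2^h,d\}\le2^\nu$. Lemma~\ref{lem:sample} thus gives an $(m,k)$ code with an injective encoder such that, for all $j$,
\begin{align*}
I(M;Y_{I_j})&\le(r(I_j)-k_0)^++\E(X(I_j)-r(I_j))^++3\log\nu+7\\
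&\le m-R_j+\sqrt{\frac\nu{32\pi}}+4\log\nu+9 .
\end{align*}
This completes the proof of Theorem~\ref{thm:main}. When the active channels are heavily loaded, a single box does better.

\begin{corol}\label{cor:long}
Suppose that $2^m$ is an integer and that \eqref{lp1}--\eqref{lp3} hold with each $r_i$ equal to $0$ or at least $\log h$. Then the gap of the tuple is at most $9$.
\end{corol}

\begin{proof}
The case $r=0$ is trivial. Otherwise, apply Lemma~\ref{lem:code} with $k_0=r(\cE)-m$, $L=1$ and $x^s_i=\overline{r_i}$. We have $\sum_i(\overline{r_i}-r_i)\le h\log(1+1/h)<2$. Also $T\ge2^{r(\cE)-1}\ge h/2$ and $\log d\le h$. By \eqref{firstorder}, the leakage to $I_j$ is at most $m-R_j+2+2+5$.
\end{proof}

\section{Perfect Secrecy}\label{sec:perfect}

When $R_j=m$ for all $j$, one may insist on zero leakage and accept a smaller message and a larger key instead. Let $\Delta_0(h,d)$ be the infimum of the numbers $\Delta\ge0$ with the following property: for every collection of at most $d$ wiretap sets and every tuple $(m,k,m,\dots,m)\in\cR$, some code has
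\begin{equation}\label{perfect}
\log|\cM|\ge m-\Delta,\qquad\log|\cK|\le k+\Delta,\qquad I(M;Y_{I_j})=0\ \text{ for all }j .
\end{equation}
For wiretap sets of a fixed size over a small alphabet, the benefit of relaxing perfect secrecy is well known; see, e.g., \cite{binary}. The next theorem gives the worst-case cost of perfect secrecy as a function of $d$.

\begin{Theorem}\label{thm:perfect}
Let $h$ exceed a suitable absolute constant, and let $h\le d\le2^h$. For all $N_1,\dots,N_h\ge2$,
\[
\Delta_0(h,d)\ge c\sqrt{h\log(2d/h)} .
\]
If every $N_i$ is a power of two, then $\Delta_0(h,d)\le C\sqrt{h\log(2d/h)}$, and binary linear codes meet this bound.
\end{Theorem}

\subsection{Converse}

We use the notation of Section~\ref{sec:genconv}. For $x\in\mathbb{R}^{h'}$ with average $\rho$, let $A(x)=\sum_i|x_i-\rho|$. The following lemma is a version, for balanced sign vectors, of known estimates on random polytopes \cite{GH}.

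\begin{lemma}\label{lem:tail}
Let $1\le t\le h'/2$ be an integer, and put $\theta=\frac1{16}\sqrt{t/h'}$. There is a family of $d'\le C_1h'64^t$ half-sets $J_j$, where $C_1\ge1$ is an absolute constant, such that for all $x\in\mathbb{R}^{h'}$,
\[
\min_jx(J_j)\le\frac12\sum_ix_i-\theta A(x).
\]
\end{lemma}

\begin{proof}
For a uniform matching, $\sum_{\{a,b\}}|x_a-x_b|$ is at most $A(x)$, and by Jensen's inequality its mean is at least $A(x)/2$. It is therefore at least $A(x)/4$ with probability at least $1/3$.

Given such a matching, split its pairs into $t$ groups of at most $h'/t$ pairs. Consider one group. By \eqref{rademacher} and the Cauchy--Schwarz inequality, with probability at least $3/32$ its contribution to $\langle\sigma,x\rangle$ is at least $\frac12\sqrt{t/h'}$ times the sum of $|x_a-x_b|$ over its pairs. The groups are independent, so
\[
\Pr\bigl(\langle\sigma,x\rangle\ge2\theta A(x)\bigr)\ge\frac13\Bigl(\frac3{32}\Bigr)^t\ge32^{-t}.
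\]
Each of these events is a half-space condition on $\sigma$. Theorem~\ref{thm:net} with $\epsilon=32^{-t}$, together with \eqref{signs}, gives the lemma.
\end{proof}

Choose
\[
h'=4\Bigl\lfloor\frac h{256C_1}\Bigr\rfloor,\qquad
t=\min\Bigl\{1+\Bigl\lfloor\frac16\log\frac dh\Bigr\rfloor,\ \Bigl\lfloor\frac{h'}{3840^2}\Bigr\rfloor\Bigr\}.
\]
For large $h$, these choices give $t\ge1$, $d'\le d$ and $6t\le\sqrt{h't}/640$. Since $d\le2^h$, they also give $h't\ge c\,h\log(2d/h)$. Use the half-sets of Lemma~\ref{lem:tail} in \eqref{instance}.

Every distribution $P$ satisfies $\E|-\log P(Z)-1/2|\ge1/10$. Indeed, if no atom has probability above $0.8$, then $-\log P(Z)\ge1$ with probability at least $0.2$. Otherwise, $-\log P(Z)<1/3$ with probability above $0.8$. Applying this conditionally gives $\E|\ell_i-1/2|\ge1/10$ for every code and every $i$.

Consider a code with $m'=\log|\cM|=h'/4+\alpha$ and $k'=\log|\cK|=h'/4+\beta$. Form $\tilde\ell$ with sum $m'+k'$. Then
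\[
A(\tilde\ell)\ge\sum_{i=2}^{h'}|\ell_i-1/2|-|\alpha+\beta| .
\]
Since $\ell(J_j)\le\tilde\ell(J_j)$ and $\theta(h'-1)/10\ge\sqrt{h't}/320$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{maxbound}
\E\max_j\bigl(m'-\ell(J_j)\bigr)\ge\frac{\alpha-\beta}2-\theta|\alpha|-\theta|\beta|+\frac{\sqrt{h't}}{320}.
\end{equation}

Suppose that the code satisfies \eqref{perfect}. Then $\alpha\ge-\Delta$ and $\beta\le\Delta$. As $\theta\le1/2$, the first three terms on the right of \eqref{maxbound} sum to at least $-2\Delta$. By Jensen's inequality and the second part of Lemma~\ref{lem:spectrum}, the left side is at most
\[
\log\sum_j\E\,2^{m'-\ell(J_j)}\le\log d'\le6t+\log(C_1h').
\]
Hence $2\Delta\ge\sqrt{h't}/640-\log(C_1h')$, which proves the lower bound for large $h$.

The same wiretap sets show that Theorem~\ref{thm:main} cannot be obtained from binary linear codes when $d/h$ is large.

\begin{corol}
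For $h$ and $d$ as in Theorem~\ref{thm:perfect}, there are at most $d$ wiretap sets and a tuple in $\cR$, with $m$ and $k$ integers, such that every $(m,k)$ code with an $\mathbb{F}_2$-linear encoder has
\[
\max_j\bigl(R_j-H(M|Y_{I_j})\bigr)\ge c\sqrt{h\log(2d/h)} .
\]
\end{corol}

\begin{proof}
Take the instance above. By adding unused key bits, we may assume that $\alpha=\beta=0$. For a linear encoder, $Y$ is uniform on a subspace, so $\ell$ is constant. By \eqref{maxbound} and \eqref{spectrum}, some wiretap set has leakage at least $\sqrt{h't}/320-1$.
\end{proof}

\subsection{Achievability}

We combine Theorem~\ref{thm:spencer} with the coset coding of \cite{OW}. Let $r$ satisfy \eqref{lp1}--\eqref{lp3} with all $R_j=m$. Round $r$ to an integer vector $x$ with error at most $D=C\sqrt{h\log(2d/h)}$ on $\cE$ and on each $\bar I_j$. Since $\log N_i$ is an integer, channel $i$ can carry $x_i$ bits.

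Put $m'=\lfloor m-D-\log d\rfloor$. If $m'\le0$, use the code with one message and no key. Otherwise, draw a uniform binary matrix $B$ with $m'$ rows and $x(\cE)$ columns, one for each transmitted bit. The channels in $\bar I_j$ account for $x(\bar I_j)\ge m'+\log d$ columns. These columns have rank less than $m'$ with probability less than $2^{m'-x(\bar I_j)}\le1/d$. Fix $B$ for which they have rank $m'$ for every $j$.

The sender transmits a uniform solution $Y$ of $BY=M$. This can be done by a linear encoder with
\[
x(\cE)-m'\le k+2D+\log d+1
\]
key bits. The word $Y$ is uniform, so the rank condition makes $M=BY$ uniform given $Y_{I_j}$. Thus \eqref{perfect} holds with $\Delta=2D+\log d+1$. Finally, $\log d\le\log h+\log(2d/h)=O(\sqrt{h\log(2d/h)})$ for $h\le d\le2^h$. This completes the proof of Theorem~\ref{thm:perfect}.

\section{Conclusion}

The linear program of \cite{CYS} describes the wiretap channel II with a uniform key at every finite length and over all finite alphabets, up to a worst-case loss in equivocation of order $\sqrt{\min\{h,d\}}$. For $d\ge h^2$, this loss is $\sqrt{h/(32\pi)}+O(\log h)$. We have not determined the leading constant when $d=O(h)$, or whether the logarithmic term is needed. Our nonlinear codes come from an existence argument, and it would be useful to have efficient codes with the same gap.

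\end{document}
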